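# Homotopy-Optimal Post-Processing of Grid-Based Paths Among Braided Obstacles and in 3D Maps of Fixed Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

A path on a static 2D grid can be shortened efficiently to the optimum of its homotopy class. With a third coordinate, either time or height, the standard method searches a graph of exponential size. We give a post-processing algorithm with worst-case guarantees in two such settings. When the obstacles form a given braid, as disjoint discs moving in the plane do, it finds the cheapest homotopic trajectory of a planning graph in time $n^{O(\log n)}$, where $n$ is the input size. The number of obstacles and the amount of braiding are unrestricted. On 3D voxel maps with any fixed fundamental group, given homotopy labels on the edges, it finds the shortest homotopic grid path in polynomial time, with an exponent independent of the group. On voxel maps of either kind, it also finds a homotopic path within a factor $1+\varepsilon$ of the Euclidean optimum of the class, with $n/\varepsilon$ in place of $n$ in the running time.

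## Introduction

Grid search is commonly followed by a step that shortens the path. Senthil Kumar, Aine and Likhachev (2021) gave this step a guarantee: their Homotopic Visibility Graph (HVG) algorithm returns a path no longer than the shortest one homotopic to its input. Such guarantees depend on the map being planar and static, where each homotopy class has exactly one taut path. In three dimensions a class can contain many locally shortest paths, so tightening is not enough. Yet the class may have to be preserved, since it records how a tether is wound or how a robot passes other moving bodies.

Searching within a class meets two difficulties. First, partial paths reach a given vertex in exponentially many classes, so a search that distinguishes them has exponentially many states. Second, when obstacles move, even the word describing one class can be exponentially long. Three obstacles that repeatedly exchange places are enough for this (Boyland, Aref and Stremler 2000).

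We present Dictionary Post-Processing (DPP) and prove two results about it.

1. **Braided obstacles (Theorem 1).** Suppose homotopy is taken with respect to given disjoint polygonal strands that are monotone in the third coordinate. This covers any number of disjoint discs moving in the plane. DPP finds the cheapest homotopic walk of a planning graph, among walks with a given bound on the number of edges, in time $n^{O(\log n)}$. Here $n$ counts the input size and this bound. The costs are arbitrary nonnegative rationals.
2. **Any fixed topology in 3D (Theorem 2).** Fix the fundamental group $G$ of any compact polyhedron in $\mathbb R^3$, however knotted, and suppose the edges come labelled by words in $G$. Then the same problem takes time $C_G\,n^c$, where $c$ is an absolute constant. We do not bound $C_G$.

On voxel maps, both results give the exact optimum among grid paths and a $(1+\varepsilon)$-approximation of the Euclidean optimum in the class.

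The idea is to assemble a path from subpaths, instead of extending it from the start. The assembly can always be ordered so that every subpath has its class in a small set, which we call a dictionary. The main step is for braids. We show that their exponentially long labels are short products in a generating set of polynomial size whose Cayley graph is hyperbolic with an absolute constant.

The next sections review related work, fix terminology, describe the algorithm and prove the two theorems.

## Related Work

Shortest homotopic paths can be computed efficiently in triangulated planar domains (Hershberger and Snoeyink 1994) and on combinatorial surfaces (Colin de Verdière and Erickson 2010). HVG works directly on a 2D grid. Among 3D polyhedra, the exact Euclidean problem is NP-hard even without a homotopy constraint (Canny and Reif 1987), and that unconstrained problem has an approximation scheme (Papadimitriou 1985).

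In robotics, Bhattacharya, Likhachev and Kumar (2012) augment the search graph with homology invariants. Bhattacharya and Ghrist (2018) use words in the fundamental group, including for knot and link complements. Their search explores a covering graph that can grow exponentially. Homotopy classes also guide planning among moving obstacles (de Groot et al. 2024) and for multiple agents (Kasaura 2023).

In group theory, Myasnikov, Nikolaev and Ushakov (2015) solve subset sum and related optimization problems in a fixed hyperbolic group in polynomial time, using diagrams of logarithmic depth. Frenkel, Nikolaev and Ushakov (2016) study whether an acyclic graph has a path with a prescribed label. They treat hyperbolic groups, products with virtually nilpotent groups, and amalgams over finite groups; see also Lohrey (2018). These are the closest predecessors of Theorem 2, which adds cusped hyperbolic groups, gluing along tori, and a common exponent. They take labels written out in full, which costs exponential time for braids. Lohrey and Mathissen (2011) use bounded periodicity to handle compressed labels, in a setting without cancellation.

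Several of our tools are borrowed. Triangulating loops in a group goes back to Muller and Schupp (1983). The dynamic program is the standard one for context-free path constraints (Barrett, Jacob and Marathe 2000). Lemma 2 is a form of Gromov's (1987) tree approximation. Our tiles are related to string synchronizing sets (Kempa and Kociumaka 2019).

We know of no earlier subexponential bound for optimizing within a homotopy class among moving obstacles, and no polynomial bound that covers every fixed topology in $\mathbb R^3$.

## Terminology

**Voxel Map:** A voxel map is a 3D array of free and blocked unit cubes. Its free space $X$ is the union of the closed free cubes and is assumed connected. The grid graph joins any two corners of a common free cube. A grid path $P$ is a walk in this graph, and $|P|$ is its number of edges. All homotopies fix endpoints.

**Signature:** A planning graph is a directed graph with nonnegative rational edge costs. A labelling $h$ assigns an element of a group $G$ to each edge, and labels multiply along walks. For a graph drawn in a space, $h$ is a *signature* if two walks with the same endpoints are homotopic exactly when their labels are equal. A spanning tree gives every voxel map a signature in $\pi_1(X)$. Bhattacharya and Ghrist (2018) construct signatures from a diagram of the obstacles.

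**Post-Processing Problem:** The input is a labelled planning graph, a walk $P$ from $s$ to $g$, and an integer $L\ge |P|\ge1$. The output is a cheapest walk from $s$ to $g$ with label $h(P)$ and at most $L$ edges. We write $n$ for $L$ plus the bit size of the input.

**Braided Environment:** There are $k$ points $\zeta_1(t),\dots,\zeta_k(t)$ in the plane, distinct at every $t\in[0,T]$. Their rational positions at integer times are listed, and they move linearly in between. Their graphs in $\mathbb R^2\times[0,T]$ are the *strands*. The vertices of the planning graph are rational points at integer times. Its edges are segments that avoid the strands and change time by at most one. Homotopy is taken in the complement of the strands, and the input contains the strands in place of labels.

For disjoint discs carried by an isotopy of the plane, one point from each disc gives the same homotopy relation as the discs themselves. A *braided voxel map* is a voxel map given with strands such that $X$ lies in their complement and the inclusion is injective on $\pi_1$.

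**Dictionary:** A *label set* is a finite set $S\subset G$ that contains $1$ and is closed under inverses. An *$S$-polygon* is a cyclic sequence $(\gamma_i)$ in $G$ with every $\gamma_i^{-1}\gamma_{i+1}\in S$. We triangulate it as an abstract convex polygon; with at most three sides it needs no diagonal. A label set $D\supseteq S$ is an *$(S,L)$-dictionary* if every $S$-polygon with at most $L$ sides has a triangulation in which every diagonal $ij$ has $\gamma_i^{-1}\gamma_j\in D$. Any larger label set is again a dictionary.

**Hyperbolic Space:** Put $(x|y)_o=\tfrac12(d(o,x)+d(o,y)-d(x,y))$. A metric space is *$\delta$-hyperbolic* if $(x|z)_o\ge\min\{(x|y)_o,(y|z)_o\}-\delta$ for all $o,x,y,z$.

**Compressed Words:** A straight-line program (SLP) defines words by acyclic rules $Y\to a$ and $Y\to Y'Y''$. For words given by SLPs, the following take polynomial time (Karpinski, Rytter and Shinohara 1997; Lohrey 2006; Schleimer 2008):

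- extracting a factor, that is, a contiguous subword;
- testing equality and finding the first mismatch;
- finding the first occurrence of one word in another;
- free reduction.

The *exponent* of a reduced word is the largest integer $e$ such that it has a factor $u^e$ with $u$ nonempty.

## DPP Algorithm

DPP appends the reverse of $P$ to every candidate walk. A candidate is homotopic to $P$ exactly when the combined label is $1$.

**The layered graph:** Take copies $(v,0),\dots,(v,L)$ of each vertex. Each edge $uv$ gives arcs $(u,i)\to(v,i+1)$ with its cost and label. Add idle arcs $(v,i)\to(v,i+1)$ with cost $0$ and label $1$. At $(g,L)$ attach a chain of $|P|$ arcs of cost $0$, one per further layer, that carries the inverse labels of $P$ in reverse order. Let $\alpha=(s,0)$ and let $\omega$ be the end of the chain.

**The table:** Let $S$ be a label set containing all edge labels. The entry $A[u,v,d]$ stores the cheapest path found from $u$ to $v$ with label $d$.

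```
Algorithm 1: Dictionary Post-Processing (DPP)
Input:  layered graph, an (S, 2L+1)-dictionary D
Output: post-processed path
1  set every A[u,v,d] to infinity
2  for each arc u -> v with label d and cost c:
3      A[u,v,d] = min(A[u,v,d], c)
4  for gap = 2, ..., L+|P|:
5      for each u,w that are gap layers apart, and v in a layer between:
6          for each d1,d2 in D whose product d lies in D:
7              A[u,w,d] = min(A[u,w,d], A[u,v,d1] + A[v,w,d2])
8  trace back A[alpha,omega,1]; delete idle arcs and the final chain
```

**Execution of DPP:** Around two linked rings the group is $\mathbb Z^2=\langle a,b\rangle$. Suppose there are three routes of two edges each, and $L=2$.

| Route | Labels | Cost | Label after the return chain |
|---|---|---|---|
| $P$ | $a,b$ | 8 | $1$ |
| $Q$ | $b,a$ | 5 | $1$ |
| $R$ | $a,a$ | 2 | $ab^{-1}$ |

With $ab\in D$, the routes $P$ and $Q$ compete for $A[\alpha,(g,2),ab]$, which receives the value 5. Appending $b^{-1}$ and then $a^{-1}$ gives $A[\alpha,\omega,1]=5$, and DPP returns $Q$.

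## Proof

Lemmas 1–4 reduce both theorems to the construction of small dictionaries. Lemmas 5–8 construct them for braids, and Lemmas 9–11 construct them for fixed topology.

**Lemma 1:** DPP solves the post-processing problem with $(n|D|)^{O(1)}$ arithmetic operations and equality tests in $G$.

**Proof:** Equality tests remove duplicates from $D$ and tabulate its products, so the operation count is immediate. Every finite entry is the cost of a path with the stated label.

Conversely, let $u_0,\dots,u_\ell$ be a path from $\alpha$ to $\omega$ with label $1$, and let $\gamma_i$ be the label of its first $i$ arcs. Then $(\gamma_0,\dots,\gamma_\ell)$ is an $S$-polygon with at most $2L+1$ sides. Triangulate it using $D$. We claim that for every side or diagonal $i<j$, the entry $A[u_i,u_j,\gamma_i^{-1}\gamma_j]$ is at most the cost of the subpath from $u_i$ to $u_j$. For $j=i+1$ this is line 3. Otherwise there is a triangle $i<r<j$, and line 7 gives the claim by induction on $j-i$. The side $(0,\ell)$ proves optimality. ∎

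**Lemma 2:** In a $\delta$-hyperbolic space, a cyclic sequence of $\ell$ points with consecutive distances at most $a$ has a triangulation whose diagonals have length at most $2a+2\delta\lceil\log_2\ell\rceil$.

**Proof:** Let $o=x_0=x_\ell$, and call $\eta_i=d(o,x_i)$ the height of $x_i$. While more than three vertices remain, delete a highest vertex other than $x_0$ and join its neighbours.

Consider a diagonal $i<j$ made in this way, and put $\eta=\max(\eta_i,\eta_j)$. Every vertex strictly between $i$ and $j$ was deleted while both were present, so it has height at least $\eta$. Hence $\eta_i,\eta_j\ge\eta-a$, and $(x_r|x_{r+1})_o\ge\eta-a$ for $i\le r<j$. Repeated halving of this interval gives
$$(x_i|x_j)_o\ge\eta-a-\delta\lceil\log_2\ell\rceil.$$
The bound follows from $d(x_i,x_j)=\eta_i+\eta_j-2(x_i|x_j)_o$. ∎

**Lemma 3:** Suppose each element of a label set $S'$ is written as a nonempty word of length at most $a$ over a label set $S$. Let $U$ be the set of values of all prefixes of these words, including the empty prefix. If $D$ is an $(S,aL)$-dictionary, then $UDU^{-1}$ is an $(S',L)$-dictionary.

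**Proof:** Subdivide each side of an $S'$-polygon according to its word, and triangulate the result using $D$. Then contract the subdivision vertices of each side onto its initial vertex. Contracting a boundary edge of a triangulated polygon leaves a triangulated polygon. Each final diagonal $ij$ comes from an edge between $\gamma_iu$ and $\gamma_ju'$ with $u,u'\in U$. Therefore $\gamma_i^{-1}\gamma_j\in uDu'^{-1}$. ∎

**Lemma 4:** On a voxel map with a signature, each of the following reduces to a post-processing problem with no new labels other than $1$:

(a) finding a shortest grid path homotopic to $P$;

(b) finding a homotopic path of length at most $(1+\varepsilon)\Lambda$, where $\Lambda$ is the Euclidean optimum of the class and $0<\varepsilon\le1$.

The reductions take time $n^{O(1)}$ and $(n/\varepsilon)^{O(1)}$ respectively.

**Proof:** For (a), edges have length between $1$ and $\sqrt3$, so $L=2|P|$ suffices. The costs lie in $\mathbb Z[\sqrt2,\sqrt3]$, where DPP can add and compare them exactly in polynomial time.

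For (b), let $q=\lceil110/\varepsilon\rceil$. Take the points of $X\cap(\mathbb Z/q)^3$ and join any two that share a free cube. The cost of $uv$ is its length rounded up to a multiple of $1/q$. Its label is that of the grid edge from $\lfloor u\rfloor$ to $\lfloor v\rfloor$, or $1$ if these coincide. Moving every vertex straight to its floor keeps each edge in its cube, so this is a signature. Put $L=70|P|$.

The part of $X$ at $\ell_\infty$-distance less than $1$ from a lattice point is empty or star-shaped about that point, and it meets at most eight cubes. In particular $\Lambda=0$ or $\Lambda\ge1$. In the first case the empty walk is optimal.

Otherwise cut an optimal path into at most $5\Lambda$ pieces of length at most $1/4$. Each piece lies in one such star-shaped set. Within a piece, repeatedly choose a free cube containing the current point and a later point, and go straight to the last point of the piece in that cube. This takes at most eight segments, preserves the class, and does not increase length.

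There are now at most $40\Lambda\le L$ segments. Round their endpoints to the nearest points of $(\mathbb Z/q)^3$. Every segment stays in its cube, so the class is preserved. The cost of the resulting walk is at most $\Lambda+40\Lambda(\sqrt3+1)/q\le(1+\varepsilon)\Lambda$. ∎

### Braided obstacles

Let $F$ be the free group on $x_1,\dots,x_k$.

**Lemma 5:** For a braided environment, one can compute in polynomial time an SLP for a set $W$ of reduced words, and a signature in $F$ whose labels are products of at most $k$ members of $W$. The set $W$ contains the generators and is closed under inverses. Its words have exponent at most $k^2T+1$.

**Proof:** Shear the plane so that, at every integer time, the $x$-coordinates of the strands differ from each other and from those of the graph vertices at that time. Only polynomially many shears fail. Two strands, or a strand and an edge, now exchange $x$-order at most once per time step. Shift strand $j$ in the $x$-direction by $\xi^j$, with $\xi$ a symbolic infinitesimal. This separates simultaneous exchanges among the strands and any one edge, and it does not change which walks are homotopic.

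Draw a ray from each $\zeta_j(t)$ in the positive $y$-direction. A point on no ray has a *tail*, which runs in the negative $y$-direction to a half-space below all strands. We use that half-space as the base point. Let $x_j(t)$ be the loop that follows the tail of $\zeta_j(t)$, circles it and returns. The complement of the strands is a product over $[0,T]$, so its group is free on $x_j=x_j(0)$.

A tail varies continuously except when its point crosses a ray. Crossing the ray of $\zeta_j$ changes it by $x_j(t)^{\pm1}$. Thus an edge can be labelled by the product of the elements $x_j(t)^{\pm1}$ at its at most $k$ ray crossings, and this is a signature. Likewise, $x_i(t)$ changes only when $\zeta_i$ crosses the ray of some $\zeta_j$, and it is then conjugated by $x_j(t)^{\pm1}$. There are at most $k^2T$ such events. They define an SLP for all values of all $x_i(t)^{\pm1}$. Let $W$ consist of their reduced forms.

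After $r$ events, $x_i(t)=\nu_1\circ\dots\circ\nu_r(x_i)$. Each automorphism $\nu$ here sends one generator $x$ to $yxy^{-1}$, for a letter $y\ne x^{\pm1}$, and fixes the others. It remains to show that $\nu$ raises the exponent by at most one.

Write a nonempty reduced word as $w=y^{a_0}z_1y^{a_1}\cdots z_py^{a_p}$, with letters $z_i\ne y^{\pm1}$. Then $\nu$ keeps every $z_i$ and replaces $a_i$ by
$$a_i-[z_i=x^{\pm1}]+[z_{i+1}=x^{\pm1}],$$
where a missing letter contributes $0$. If $z_{i+1}=z_i^{-1}$, then $a_i$ is nonzero and unchanged, so the new word is reduced. The same description, with signs reversed, applies to $\nu^{-1}$.

Suppose $\nu(w)$ contains $u^e$. If $u$ is a power of $y$, then $w$ contains $y^{\pm(e-1)}$. Otherwise $u^e$ contains $v^{e-1}z$, where $v$ is a cyclic shift of $u$ that begins with a letter $z\ne y^{\pm1}$. The rule for $\nu^{-1}$ changes all these copies of $v$ in the same way. So $w$ has exponent at least $e-1$. ∎

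For Lemmas 6–8, let $W$ be any finite set of reduced words that contains the generators and is closed under inverses. Suppose it is given by an SLP with $m$ rules, all of them used, and its exponents are at most $\kappa$. "Polynomial" means polynomial in $m$ and $\kappa$. A word is *admissible* if it is a factor of a word in $W$. A *scale* is one of $1,2,4,\dots,2^m$. We use two observations.

**Windows:** For a rule $Y\to Y'Y''$, its *$r$-window* is the last $r$ letters of $Y'$ followed by the first $r$ letters of $Y''$, taking fewer when necessary. Single letters also count as windows. There are at most $m$ such windows, and they are admissible. Every admissible word of length at most $r$ lies in one of them, as is seen by descending to the lowest rule that contains an occurrence.

**Occurrences:** Two occurrences of a nonempty word $u$ in an admissible word $w$ start more than $|u|/\kappa$ apart, since otherwise their overlap creates a power of exponent greater than $\kappa$. Hence there are at most $1+\kappa|w|/|u|$ occurrences.

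We now single out two kinds of words of length $2\lambda$, for each scale $\lambda$.

- A *regular tile* is a factor of a $4\lambda$-window that has length $2\lambda$ and starts at a multiple of $\lambda$.
- A *fork tile* is an admissible word $uv$ such that $uv'$ is also admissible for some $v'$, where $|u|=|v|=|v'|=\lambda$ and $v,v'$ have different first letters.

The *tiles* are these words and their inverses.

**Lemma 6:** Every admissible word of length $4\lambda$ contains a regular tile of length $2\lambda$. All tiles can be listed in polynomial time.

**Proof:** The first claim holds because the word lies in a $4\lambda$-window. There are $O(m)$ regular tiles per scale.

For a fork tile, $uv$ and $uv'$ each occur in a $2\lambda$-window. If $\lambda<4$, these windows have constant length and we inspect all pairs of their factors. If $\lambda\ge4$, then $u$ contains a regular tile of length $\lambda/2$. That tile has $O(m\kappa)$ occurrences in all the $2\lambda$-windows together. For each pair of occurrences, extend both to the right until they first differ. For the correct pair, the mismatch marks the centre of $uv$. This gives polynomially many candidates, and each can be checked against the definition. ∎

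We next work with segments in the Cayley tree of $F$, whose metric is $d$. A segment is admissible if its label is. Write $\|I\|$ for the number of vertices of a segment $I$. Write $I(p,r)$ for the subsegment that extends exactly $r$ edges on each side of a vertex $p$, when it exists.

The *rank* $r_I(p)$ is the largest $r$ such that $I(p,r)$ exists and its label is the middle factor of length $2r$ of some tile. The value $r=0$ is always allowed. Enlarging $I$ cannot decrease a rank.

A *pivot* of an admissible segment $I$ is a vertex $p$ with $\|I\|\le8(1+r_I(p))$. Every admissible segment has one. If $I$ has fewer than four edges, any vertex will do. Otherwise apply Lemma 6 at the largest scale that fits, and take the centre of the tile.

Let $B$ be the set of elements $p^{-1}q$, where $p$ and $q$ lie in an admissible segment $I$ and
$$d(p,q)\le200\,\bigl(1+\min\{r_I(p),r_I(q)\}\bigr).\tag{1}$$
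This is a label set containing the generators. Call $p,q$ *adjacent* if $p^{-1}q\in B$, which includes the case $p=q$. The definitions give the following rule.

**Nesting rule:** If $I\subseteq J$ are admissible and $\|J\|\le25\|I\|$, then every pivot of $I$ is adjacent to every pivot of $J$.

**Lemma 7:** In polynomial time one can list, as SLPs, a label set $B'\supseteq B$, and write each word of $W$ as a product of $O(m)$ elements of $B$.

**Proof:** Elements of $B$ of length at most $400$ are factors of $400$-windows, and we list all such factors.

Suppose $p,q$ satisfy (1) and $d(p,q)>400$. Let $\lambda$ be the largest scale with $400\lambda\le d(p,q)$. Both ranks are at least $\lambda$. The segment $[p,q]$, extended by $\lambda$ at each end, is admissible and has length less than $802\lambda$. Its label therefore lies in an $802\lambda$-window, where $p$ and $q$ are centres of occurrences of length-$2\lambda$ middle factors of tiles. Each such factor occurs $O(\kappa)$ times in that window. For every scale and window, list the words between all pairs of these centres, together with their inverses.

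For the second claim, let $[x,y]$ have its label in $W$. Take its initial segments with $1,2,4,\dots$ vertices, then the whole segment, then its final segments with $\dots,4,2,1$ vertices. Find a pivot of each by searching for a regular tile. By the nesting rule, these $O(m)$ pivots form a path from $x$ to $y$ with steps in $B$. ∎

**Lemma 8:** The Cayley graph of $F$ with respect to $B$ is $\delta_0$-hyperbolic, where $\delta_0$ is an absolute constant.

**Proof:** We use the following criterion (Bowditch 2014, Proposition 3.1; see also Masur and Schleimer 2013). Suppose each pair of vertices $x,y$ of a connected graph lies in a connected subgraph $\mathcal L(x,y)$, and for some constant $C$:

(i) $\mathcal L(x,y)$ has diameter at most $C$ in the graph when $x,y$ are equal or adjacent;

(ii) $\mathcal L(x,y)$ lies within distance $C$ of $\mathcal L(x,z)\cup\mathcal L(z,y)$ for all $z$.

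Then the graph is hyperbolic, with a constant that depends only on $C$.

*The subgraphs.* Let $\sigma=[x,y]$ be the segment in the tree. The *reach* $\rho_\sigma(p)$ of a vertex $p\in\sigma$ is the largest $r$ for which $\sigma(p,r)$ exists and is admissible. It changes by at most one between consecutive vertices. Put $\sigma\langle p\rangle=\sigma(p,\rho_\sigma(p))$.

Let $\mathcal L(x,y)=\mathcal L(\sigma)$ be the subgraph induced on all pivots of the segments $\sigma\langle p\rangle$, and all pivots of the nonempty intersections $\sigma\langle p\rangle\cap\sigma\langle p'\rangle$ for consecutive $p,p'$. It contains $x$ and $y$, which have reach zero. A nonempty intersection contains at least a third of the vertices of either segment, so the nesting rule applies. If the intersection is empty, the two segments are single vertices that differ by a generator. Hence $\mathcal L(\sigma)$ is connected, and it suffices to check (i) and (ii) for pivots of the segments $\sigma\langle p\rangle$.

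*Condition (i).* Let $x,y$ satisfy (1) in $I$. Then $\sigma$ is admissible, so $\sigma\langle p\rangle$ extends to an endpoint, say $x$. A pivot $q$ of $\sigma\langle p\rangle$ satisfies
$$d(x,q)\le8(1+r_I(q))\quad\text{and}\quad d(x,q)\le d(x,y)\le200(1+r_I(x)).$$
So $q$ is adjacent to $x$.

*An alternative.* Let $I$ be an admissible subsegment of any segment $\tau$, and put $\mu=\|I\|$. We claim that at least one of the following holds:

(A) every pivot of $I$ is within two steps of $\mathcal L(\tau)$;

(B) every vertex of $\tau$ within tree distance $\mu$ of $I$ has reach at least $2\mu$ in $\tau$.

Let $q$ be a middle vertex of $I$. If $\rho_\tau(q)>4\mu$, then (B) holds because reach changes by at most one per edge. Otherwise $\|\tau\langle q\rangle\|\le9\mu$. The segment $I(q,\lfloor(\mu-1)/2\rfloor)$ has at least $\mu/2$ vertices and lies in both $I$ and $\tau\langle q\rangle$. Two applications of the nesting rule give (A).

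*Condition (ii).* Put $\sigma_1=[x,z]$ and $\sigma_2=[y,z]$, and let $c$ be the common vertex of $\sigma,\sigma_1,\sigma_2$. By symmetry assume $p\in[x,c]$. If $\rho_\sigma(p)<d(p,c)$, then $\sigma\langle p\rangle=\sigma_1\langle p\rangle$ and we are done.

Otherwise put $\mu=\rho_\sigma(p)+1$. Let $I_1$ be the half of $\sigma\langle p\rangle$ that runs from $p$ towards $x$. It has $\mu$ vertices, lies in $\sigma_1$, and is within distance $\mu$ of $c$. Its pivots are adjacent to those of $\sigma\langle p\rangle$. If (A) holds for $I_1\subseteq\sigma_1$, we are done. So assume $\rho_{\sigma_1}(c)\ge2\mu$.

The segment $J=\sigma_1(c,2\mu)$ is then admissible and has at most $5\mu$ vertices. It contains $I_1$, and it contains the segment $I_2$ formed by the first $\mu$ vertices of $[c,z]$. The pivots of $J$ are adjacent to those of $I_1$ and of $I_2$. If (A) holds for $I_2\subseteq\sigma_2$, we are done. So assume $\rho_{\sigma_2}(c)\ge2\mu$.

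Choose $i\in\{1,2\}$ minimizing $\rho=\rho_{\sigma_i}(c)$, and let $\lambda$ be the largest scale with $\lambda\le\rho$. Then $\lambda>\rho/2\ge\mu$. Read from the side of $z$, the segments $\sigma_1(c,\lambda)$ and $\sigma_2(c,\lambda)$ have admissible labels $uv$ and $uv'$. They part at $c$, so $v$ and $v'$ begin with different letters. Both labels are therefore fork tiles.

It follows that $c$ has rank at least $\mu$ in $J$, and rank at least $\lambda$ in $\sigma_i\langle c\rangle$. So $c$ is a pivot of both. It lies in $\mathcal L(\sigma_i)$ and is within two steps of every pivot of $\sigma\langle p\rangle$. ∎

**Theorem 1:** In a braided environment, a cheapest walk homotopic to $P$ with at most $L$ edges can be found deterministically in time $n^{O(\log n)}$. On a braided voxel map, a shortest homotopic grid path can be found within the same bound. On such a map, for $0<\varepsilon\le1$, a homotopic path within a factor $1+\varepsilon$ of the Euclidean optimum of the class can be found in time $(n/\varepsilon)^{O(\log(n/\varepsilon))}$.

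**Proof:** Lemma 5 gives a signature with $m,\kappa\le n^{O(1)}$. By Lemma 7, each edge label is a known product of at most $a=n^{O(1)}$ elements of $B$, and $|B'|\le n^{O(1)}$. Put $L'=a(2L+1)$.

By Lemmas 2 and 8, the products of at most $2+2\delta_0\lceil\log_2L'\rceil$ elements of $B'$ form a $(B,L')$-dictionary. It has $n^{O(\log n)}$ elements. Lemma 3 turns it into a dictionary for the edge labels, at the cost of a polynomial factor. All its elements have SLPs of polynomial size, so each equality test takes polynomial time. Lemmas 1 and 4 finish the proof. ∎

If every edge advances time by one, all walks from $s$ to $g$ have $|P|$ edges. Theorem 1 then optimizes over all homotopic trajectories of the planning graph.

### Maps of fixed topology

Say that a finitely generated group has *degree $c$* if, for a generating label set $S$, an $(S,L)$-dictionary can be written out as words in time $O(L^c)$. In this subsection, multiplicative constants may depend on the group. By Lemma 3, the choice of $S$ does not affect $c$.

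**Lemma 9:** (a) If $G$ has degree $c$, then $G\times\mathbb Z$ has degree $c+2$.

(b) If a subgroup of finite index in $G$ has degree $c$, then so does $G$.

(c) There is an absolute constant $c_0$ such that the group of every orientable finite-volume hyperbolic 3-manifold has degree $c_0$.

**Proof:** For (a), project the polygon to $G$ and use $D\times\{-L,\dots,L\}$.

For (b), let $R\ni1$ be a right transversal of the subgroup $G_0$. Write the vertices of an $S$-polygon as $\gamma_i=\beta_ir_i$, with $\beta_i\in G_0$ and $r_i\in R$. The $\beta_i$ form a polygon over the finite set $RSR^{-1}\cap G_0$. If $D$ is a dictionary for that set, then $R^{-1}DR$ is one for $S$.

For (c), realize the group in $\mathrm{PSL}_2(\mathbb C)$ with entries in a number field (Maclachlan and Reid 2003). Let $o\in\mathbb H^3$ be the standard base point, so that $2\cosh d(o,\gamma o)$ is the squared Frobenius norm of $\gamma$. Let $S$ consist of $1$ and the finitely many face pairings of the Dirichlet polyhedron at $o$.

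By Lemma 2, $D=\{\gamma:d(o,\gamma o)\le r\}$ is a dictionary for some $r=2\delta\log_2L+O(1)$, where $\delta$ is the hyperbolicity constant of $\mathbb H^3$. We may take $2\cosh r$ to be an integer. Orbit points are uniformly separated and a ball of radius $r$ has volume $O(e^{2r})$. Thus $|D|=O(L^{4\delta/\ln2})$.

If $\gamma\ne1$, then $\gamma^{-1}o$ lies outside the Dirichlet polyhedron, so some $\beta\in S$ has $d(o,\gamma\beta o)<d(o,\gamma o)$. Hence breadth-first search from $1$ inside $D$ finds all of $D$. The words found have length at most $|D|$, so the matrices have $O(|D|)$ bits. Arithmetic and comparison in the fixed number field take polynomial time with an absolute exponent. ∎

A subgroup is *undistorted* if its word length is at most a constant times word length in the whole group.

**Lemma 10:** Let $G$ be the fundamental group of a finite graph of groups. Suppose the vertex groups have degree $c$, and each edge group is trivial or isomorphic to $\mathbb Z^2$ and is undistorted in $G$. Then $G$ has degree $2c+7$.

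**Proof:** Let $G_v$ be the vertex groups, with generating label sets $S_v$. An oriented edge $e$ from $v$ to $v'$ has an edge group $A_e\le G_v$ and a stable letter $t_e$. Its reverse $\bar e$ has $t_{\bar e}=t_e^{-1}$ and $A_{\bar e}=t_e^{-1}A_et_e$. In the Bass–Serre tree, the edge $(\gamma A_e,e)$ runs from $(\gamma G_v,v)$ to $(\gamma t_eG_{v'},v')$, and its reverse is $(\gamma t_eA_{\bar e},\bar e)$.

Write each generator of $G$ along a closed walk at a base vertex of the underlying graph, using $t_e$ to cross $e$ and letters of $S_v$ while at $v$. As in Lemma 3, it suffices to triangulate the subdivided polygons. Such a polygon has $O(L)$ sides, and each vertex $\gamma_i$ has a type $v_i$. The pairs $(\gamma_iG_{v_i},v_i)$ trace a closed walk in the tree.

Match each crossing of a tree edge away from the starting vertex with the next crossing of that edge. The matched pairs nest like parentheses. If sides $(i,i+1)$ and $(j,j+1)$ are matched and the first has label $t_e$, then
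$$\gamma_{i+1}^{-1}\gamma_j\in A_{\bar e},\qquad\gamma_i^{-1}\gamma_{j+1}\in A_e.$$
These elements have length $O(L)$ in $G$, and hence in their edge groups. They lie in an explicit set $Z$ of $O(L^2)$ edge-group elements, each a word of length $O(L)$ over the corresponding $S_v$.

Draw both chords for every matched pair, omitting degenerate ones. They do not cross. Each matched pair bounds a region with at most four sides, which needs at most one diagonal, with label in $t_eZ$.

Every other region has all its vertices of one type $v$, and $O(L)$ sides labelled by $S_v$ or by members of $Z$ from edge groups at $v$. Apply Lemma 3 in $G_v$. It needs an $(S_v,O(L^2))$-dictionary and $O(L^3)$ prefixes of length $O(L)$. Writing out the products takes time $O(L^{2c+7})$. These products, together with $Z$, the sets $t_eZ$ and their inverses, contain all the labels required. ∎

**Lemma 11:** There is an absolute constant $c_1$ such that the fundamental group of every compact connected polyhedron in $\mathbb R^3$ embeds in a group of degree $c_1$ whose word problem takes quadratic time.

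**Proof:** For the standard facts on 3-manifolds used here, see Aschenbrenner, Friedl and Wilton (2015). Replace the polyhedron by a regular neighbourhood. Cut along essential spheres and discs, and cap boundary spheres with balls. The group becomes a free product of a free group and the groups of irreducible pieces $M$ with incompressible boundary. By Alexander's theorem each piece embeds in $S^3$. A closed piece is therefore $S^3$ and can be discarded.

If $\partial M$ consists of tori, put $N=M$. Otherwise remove an open essential annulus from each boundary component of genus at least two, and double $M$ along what remains of those components. Call the result $N$. It is irreducible because the gluing surface is incompressible. Folding retracts $N$ onto $M$, so $\pi_1(M)$ embeds in $\pi_1(N)$. The boundary of $N$ is a nonempty union of tori. They are incompressible, since otherwise $N$ would be a solid torus, whose group contains no surface group.

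We use three known results about such an $N$.

- By the JSJ decomposition and Thurston's hyperbolization theorem, $N$ splits along incompressible tori into finite-volume hyperbolic pieces and Seifert pieces. Every piece has boundary, so each Seifert group has a finite-index subgroup $F'\times\mathbb Z$ with $F'$ free of finite rank.
- $N$ has a nonpositively curved metric with totally geodesic boundary (Leeb 1995). By the flat torus theorem (Bridson and Haefliger 1999), its torus subgroups are undistorted.
- $\pi_1(N)$ is automatic. Free products of automatic groups are automatic, and automatic groups have a quadratic-time word problem (Epstein et al. 1992).

Lemma 10 with trivial vertex groups covers free groups. Lemma 9 then covers the Seifert and hyperbolic pieces. A second use of Lemma 10 covers each $\pi_1(N)$, and a third covers their free product with a free group. The depth of this construction is bounded, so the final degree is absolute. ∎

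**Theorem 2:** There is an absolute constant $c$ with the following property. Fix the fundamental group $G$ of a compact connected polyhedron in $\mathbb R^3$, with a finite generating set. There are a constant $C_G$ and an algorithm, depending on $G$, that solves the post-processing problem in time $C_Gn^c$ for graphs labelled by explicit words in $G$. On a voxel map given with such a signature, a shortest homotopic grid path can be found within the same bound. For $0<\varepsilon\le1$, a homotopic path within a factor $1+\varepsilon$ of the Euclidean optimum of the class can be found in time $C_G(n/\varepsilon)^c$.

**Proof:** Rewrite the labels in the larger group of Lemma 11. This multiplies their lengths by a constant. Lemmas 11 and 3 give a dictionary for these labels in polynomial time with an absolute exponent. Equality tests take quadratic time. Lemmas 1 and 4 finish the proof. ∎

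**Limits of the two theorems:** The exponent bound in Lemma 5 is essential. With arbitrary SLP labels, the post-processing problem in $\mathbb Z$ already contains Subset Sum.

Dimension three is essential for the first assertion of Theorem 2. The product of two planar rooms with two obstacles each is a polyhedron in $\mathbb R^4$ with group $F_2\times F_2$. Over this group, it is NP-complete to decide whether an acyclic graph has a path with label $1$ between two given vertices (Myasnikov, Nikolaev and Ushakov 2015; Frenkel, Nikolaev and Ushakov 2016). Give all edges cost $0$ and let $P$ be a new direct edge with cost $1$ and label $1$. This reduces that question to post-processing.

## Conclusion & Future Work

Homotopy-optimal post-processing extends beyond static planar maps. Among given braided obstacles it takes quasi-polynomial time, for any number of obstacles and any amount of braiding. For every fixed fundamental group arising in $\mathbb R^3$, with the signature supplied, it takes polynomial time with a common exponent. These are worst-case results with large exponents, and we have not implemented the algorithm.

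Two questions remain. The first is whether the braided case can be solved in polynomial time. Our dictionary is an entire ball of logarithmic radius, and a much smaller subset might suffice. The second is whether Theorem 2 has a version in which the topology is part of the input and no signature is supplied. Such an algorithm would also recognize the unknot, because a knot is trivial exactly when its longitude can be shortened to length zero.
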